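\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lam}{{(\lambda)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Card}{Card}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The Highest Peak of the Periodogram\\ Under Rho-Prime Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a centered, strictly stationary, $\rho'$-mixing field on $\Z^d$ with a moment of order greater than two and a positive spectral density, observed on a box of volume $V$ whose sides tend to infinity. This paper finds the worst-case size, in probability, of the maximum of the normalized periodogram. If $\rho'(n)=O(n^{-ad})$, that size is $\max_{k\in\N}k(1-(k-1)a)\cdot\log V$. The classical bound $\log V$ therefore holds for all such fields exactly when $a\ge1/2$. With no mixing rate the maximum is $o((\log V)^2)$, and this cannot be improved.
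\end{abstract}

\section{Introduction}
This section poses the question, states the answer, and lists the theorems that will be quoted.

\subsection{Historical Background}

The largest ordinate of the periodogram has been used to detect hidden periodicities at least since Fisher \cite{Fisher} in 1929. For $n$ observations of standard Gaussian white noise, the ordinates at the Fourier frequencies in $(0,\pi)$ are independent exponentials, so the largest is about $\log n$. In 1954, Salem and Zygmund \cite{SZ} found the same order of magnitude for random signs. An, Chen and Hannan \cite{ACH} showed in 1983, for a class of linear processes, that the maximum of the periodogram divided by the spectral density is asymptotic to $\log n$. Davis and Mikosch \cite{DM} obtained the Gumbel limit at the Fourier frequencies for i.i.d.\ and linear sequences with a moment of order $s>2$. Lin and Liu \cite{LL} extended it to nonlinear functions of an i.i.d.\ sequence, asking only that the tail sums of the physical dependence coefficients be $o(1/\log n)$. There is also a version for Hilbert-space-valued data \cite{CCH}.

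A separate line of work treats a fixed number of frequencies; see \cite{CMP,PZ}, and \cite{Miller} for $\rho^*$-mixing fields. The starting point here is the theorem of Niichel \cite[Corollary 4.2]{Niichel}. For a $\rho'$-mixing field with finite variance, finitely many ordinates at suitably separated frequencies are asymptotically independent exponentials, even when the frequencies have a common limit. Neither a mixing rate nor a cumulant condition is required.

\subsection{The Main Concepts}\label{S:concepts}

Let $X=\{X_j:j\in\Z^d\}$ be a centered, complex, strictly stationary (\textbf{CCSS}) field; real fields are included. The maximal correlation $\rho(\mathcal A,\mathcal B)$ of two $\sigma$-fields is the supremum of $\mathrm{Corr}(\varphi,\psi)$ over real $\varphi\in L^2(\mathcal A)$ and $\psi\in L^2(\mathcal B)$. Put
\[
\rho'(n):=\sup\rho\big(\sigma(X_j:j\in\fS),\sigma(X_j:j\in\fT)\big),
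\]
where $\fS,\fT\subset\Z^d$ are finite sets whose projections on some coordinate axis are at distance at least $n$. The projections may be interlaced. The coefficient $\rho^*(n)$ is defined in the same way, with all finite sets at Euclidean distance at least $n$. Thus $\rho'(n)\le\rho^*(n)$. The field is \textbf{$\rho'$-mixing} if $\rho'(n)\to0$, and likewise for $\rho^*$.

Let $\BB(n):=\prod_{\nu=1}^d\{1,\dots,v_\nu\}$, where the sides $v_\nu$ depend on $n$ and
\begin{equation}\label{min}
\min\{v_1,\dots,v_d\}\to\infty .
\end{equation}
Write $V:=v_1\cdots v_d$ and $L:=\log V$. The spectral density $f$ is taken with respect to normalized Lebesgue measure, so that $f\equiv1$ for standard white noise. The Fourier sum, the \textbf{periodogram} and its \textbf{highest peak} are
\[
S_n^\lam:=\sum_{j\in\BB(n)}e^{-\ii j\cdot\lambda}X_j,\qquad
I_n^\lam:=\frac{|S_n^\lam|^2}{V},\qquad
M_n:=\sup_{\lambda\in[-\pi,\pi]^d}\frac{I_n^\lam}{f(\lambda)} .
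\]

A \textbf{rate} is a nondecreasing, unbounded function $r:(0,\infty)\to(0,\infty)$ for which $r(x)/x$ is nonincreasing. The mixing hypothesis will be
\begin{equation}\label{rate}
\rho'(n)=O\big(e^{-r(\log n)}\big).
\end{equation}
Polynomial mixing corresponds to $r(x)=\alpha x$. Any nondecreasing function $w\ge1$ that tends to infinity dominates a rate, namely
\begin{equation}\label{envelope}
r(x):=x\inf_{0<y\le x}\min\{1,w(y)/y\}.
\end{equation}
Hence \emph{every} $\rho'$-mixing field satisfies \eqref{rate} for some rate.

Finally, define
\begin{equation}\label{KH}
K(a):=\max_{k\in\N}k\big(1-(k-1)a\big),\qquad R:=r(L/d),\qquad H_n:=L\,K(R/L).
\end{equation}
The maximum is attained at $k$ exactly when $2(k-1)\le1/a\le2k$. So $K$ is continuous and piecewise linear on $(0,\infty)$. It equals $1$ on $[\frac12,\infty)$, $2(1-a)$ on $[\frac14,\frac12]$, $3(1-2a)$ on $[\frac16,\frac14]$, and so on, and $4aK(a)\to1$ as $a\to0$. It follows that
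\begin{equation}\label{Kcont}
K(ca)/K(a)\to1\quad\text{as }c\to1,\text{ uniformly in }a>0.
\end{equation}
Note also that $R\to\infty$, $R=O(L)$ and $H_n\ge L$.

\subsection{Motivation and Results}

If any fixed number of ordinates behave like independent exponentials, should the largest of all $V$ ordinates be about $\log V$? If not, how high can it be? The following two theorems give the answer.

\begin{theorem}\label{upper}
Let $X$ be a CCSS field on $\Z^d$ with $E|X_0|^s<\infty$ for some $s>2$. Suppose that \eqref{rate} holds for a rate $r$, that the (continuous) spectral density $f$ is everywhere positive, and that the boxes satisfy \eqref{min}. Then, for every $\epsilon>0$,
\[
P\big(M_n>(1+\epsilon)H_n\big)\to0 .
\]
\end{theorem}

\begin{theorem}\label{lower}
Let $d\in\N$ and $\eta>0$, let $r$ be a rate, and take $\BB(n)=\{1,\dots,n\}^d$. There is a real, centered, strictly stationary field with all moments finite, with
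\[
1\le f\le1+\eta\qquad\text{and}\qquad\rho^*(n)=O\big(e^{-r(\log n)}\big),
\]
for which the following hold.
\begin{enumerate}
\item[\upshape(i)] $M_n/H_n\to1$ in probability along a subsequence. On that subsequence, the same is true of the maximum over the Fourier frequencies $\lambda\in(2\pi/n)\Z^d$.
\item[\upshape(ii)] If $r(x)/\log x\to\infty$, then $M_n/H_n\to1$ in probability along all the integers.
\end{enumerate}
\end{theorem}

For example, for sequences with $\rho'(n)=O(n^{-1/4})$ the worst case is $\frac32\log n$. With the rate $n^{-1/6}$ it is $2\log n$. This contrasts with \cite{LL}, where a logarithmic rate of physical dependence already gives the classical behavior. The writer knows of no earlier work on the size of $M_n$ under the $\rho'$ or $\rho^*$ conditions.

The integer $k$ in \eqref{KH} has a concrete meaning. In the field of Theorem \ref{lower}, the high peak is made of $k$ equal contributions: $k-1$ superposed copies of a faint wave packet, and one fluctuation of a Gaussian background. In the proof of Theorem \ref{upper}, the same staircase comes from repeatedly cutting a sum into two random halves.

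Several of the tools are borrowed. Random splitting is the method of Bradley \cite{Br92} and of Bryc and Smole\'nski \cite{BS} for moment inequalities; here it is applied to tail probabilities. The slicing of the box, the comparison of characteristic functions and the shift argument in \S\ref{S:red1} are adapted from \cite{Niichel}. The construction uses Mat\'ern's hard-core thinning \cite{Matern}, the martingale argument behind the Efron--Stein inequality \cite{ES}, and a likelihood-ratio computation familiar from sparse signal detection (see \cite{DJ}).

\subsection{Quoted Results}

The first two results do not assume stationarity. A finite family is regarded as a field by extending it with zeros.

\begin{theorem}[Rosenthal inequality; {\cite[Theorem 29.30]{Br07}}]\label{Ros}
Let $\beta\ge2$. Let $\{X_j\}$ be a field of centered variables in $L^\beta$ with $\rho'(n_0)\le\rho_0<1$. For every finite $\fS\subset\Z^d$,
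\[
E\Big|\sum_{\fS}X_j\Big|^\beta\le C\Big[\sum_\fS E|X_j|^\beta+\Big(\sum_\fS E|X_j|^2\Big)^{\beta/2}\Big],
\]
where $C$ depends only on $d,\beta,n_0,\rho_0$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 28.9]{Br07}}]\label{Var}
If $Y_1,\dots,Y_m$ are real, centered and square integrable, with $\rho'(1)\le\rho_0<1$, then
\[
\frac{1-\rho_0}{1+\rho_0}\sum EY_i^2\le E\Big(\sum Y_i\Big)^2\le\frac{1+\rho_0}{1-\rho_0}\sum EY_i^2 .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 28.21]{Br07}, \cite[\S2.1]{Niichel}}]\label{Fejer}
A $\rho'$-mixing CCSS field with finite variance has a continuous spectral density $f$. Under \eqref{min}, $EI_n^\lam\to f(\lambda)$ uniformly in $\lambda$.
\end{theorem}

\begin{theorem}[Schur; see {\cite[Chapter 5]{HJ}}]\label{Schur}
If $P$ and $Q$ are positive semidefinite matrices, their entrywise product has operator norm at most $\|P\|\max_iQ_{ii}$.
\end{theorem}

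Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

\section{Preliminary Groundwork}\label{S:ground}

This section proves a tail bound for sums of weakly correlated variables. Neither stationarity nor Fourier analysis is involved.

\subsection{A Tail Bound for Arrays}

Suppose that for each $n$ there are numbers $L$ and $R$, an integer $m$, and real centered variables $Y_1,\dots,Y_m$. Assume that $R\to\infty$, and that $R\le c_0L$ and $m\ge e^{L/c_0}$ for a constant $c_0$. Assume also:
\begin{enumerate}
\item[(A1)] $\rho(\sigma(Y_i:i\in A),\sigma(Y_i:i\in B))\le e^{-R}$ whenever $A\cap B=\emptyset$;
\item[(A2)] $E|Y_i|^\beta\le C_\beta m^{-\beta/2}$ for every $\beta\ge2$ and every $i$;
\item[(A3)] $\sum_iEY_i^2\le1/2$.
\end{enumerate}

\begin{theorem}\label{tail}
Under these assumptions, for every $\epsilon>0$ and $B>0$,
\[
P\Big(\sum_{i=1}^mY_i>(1+\epsilon)\sqrt{LK(R/L)}\Big)=o\big(L^{-B}e^{-L}\big).
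\]
\end{theorem}

The proof ends in \S\ref{S:large}. It is organized around the function
\[
\Lambda(x):=\min_{k\in\N}\Big(k-1+\frac{x_+^2}{k}\Big),\qquad x_+:=\max\{x,0\},
\]
which is continuous, and strictly increasing on $[0,\infty)$. Directly from the definitions,
\begin{equation}\label{Lam1}
\Lambda\big(\sqrt{K(a)/a}\big)=1/a,\qquad 2x-1\le\Lambda(x)\le x_+^2 .
\end{equation}
Moreover, for $x\in\R$ and $y\ge0$,
\begin{equation}\label{Lam2}
2\Lambda(x/\sqrt2)\ge\Lambda(x),\qquad 1+\Lambda(x-y)+y^2\ge\Lambda(x).
\end{equation}
The last inequality holds because $(x-y)_+^2/k+y^2\ge x_+^2/(k+1)$.

Put $\tau:=m^{-1/4}$ and $w(A):=\sum_{i\in A}EY_i^2$. For an integer $\ell\ge0$, say that $A\subset\{1,\dots,m\}$ \textbf{has depth} $\ell$ if $w(A)\le2^{-\ell-1}+\tau$. Define
\[
U_{A,\ell}:=\frac{2^{\ell/2}}{\sqrt R}\sum_{i\in A}Y_i,\qquad
T_\ell(x):=\max_{A\text{ of depth }\ell}P(U_{A,\ell}>x).
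\]
The full index set has depth $0$. Only depths $\ell\le D\log L$, with $D$ fixed, will occur. For these, $2^\ell\le L^D$, and $\kappa:=1+4L^D\tau$ tends to $1$. A quantity is \textbf{negligible} if it is $O(e^{-BL})$ for every $B$.

\subsection{The Halving Inequality}

\begin{lemma}\label{halving}
Fix $D$ and put $\delta:=2/\sqrt R$. There is a negligible $\omega$ such that, for large $n$, all $\ell\le D\log L$ and all $x\in\R$,
\begin{equation}\label{half}
T_\ell(x)\le2T_{\ell+1}\Big(\frac{x-\delta}{\sqrt2}\Big)^2
+2e^{-R}\int_0^\infty T_\ell(x-\delta-y)\,\frac{2Ry}{\kappa}e^{-Ry^2/\kappa}\,dy+\omega .
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ have depth $\ell$, and write $U=U_{A,\ell}$. Take fair signs $e_i$, independent of each other and of $Y=(Y_i)$. Put
\[
W:=\frac{2^{\ell/2}}{\sqrt R}\sum_{i\in A}e_iY_i,\qquad A_\pm:=\{i\in A:e_i=\pm1\}.
\]
Then $U\pm W=\sqrt2\,U_{A_\pm,\ell+1}$.

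Two events have negligible probability, uniformly in $A$. The first is the complement of $\mathcal G:=\{\sum_AY_i^2\le w(A)+\tau\}$. Indeed, Theorem \ref{Ros} and (A2) give $E|\sum_A(Y_i^2-EY_i^2)|^\beta\le Cm^{-\beta/2}$, so $P(\mathcal G^c)=O(m^{-\beta/4})$ for every $\beta$. The second is the event that $A_+$ or $A_-$ fails to have depth $\ell+1$. This forces $|\sum_Ae_iEY_i^2|>\tau$, which has probability at most $2e^{-c\sqrt m}$ by Hoeffding's inequality.

On $\mathcal G$, the squares of the coefficients of the signs in $W$ add up to at most $\kappa/(2R)$. So on $\mathcal G$ the inequalities of Chebyshev and Hoeffding give
\begin{equation}\label{W}
P(|W|>\delta\mid Y)\le\kappa/8\le1/2,\qquad P(W>z\mid Y)\le e^{-Rz_+^2/\kappa}.
\end{equation}
By the first of these,
\[
P(U>x)\le2P(U+W>x-\delta,\ U-W>x-\delta)+P(\mathcal G^c).
\]

Now condition on the signs, and let $p_\pm$ be the conditional probabilities of the events $\{U\pm W>x-\delta\}$. These events depend on disjoint sets of the $Y_i$. By (A1), the conditional probability of their intersection is at most
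\[
p_+p_-+e^{-R}\sqrt{p_+p_-}\le p_+p_-+e^{-R}(p_++p_-)/2 .
\]
If both $A_\pm$ have depth $\ell+1$, then $p_\pm\le T_{\ell+1}((x-\delta)/\sqrt2)$. This accounts for the first term of \eqref{half}. Finally $Ep_+=Ep_-=P(U+W>x-\delta)$, and by \eqref{W} this is at most $P(\mathcal G^c)$ plus
\[
Ee^{-R(x-\delta-U)_+^2/\kappa}=\int_0^\infty P(U>x-\delta-y)\,\frac{2Ry}{\kappa}e^{-Ry^2/\kappa}\,dy. \qedhere
\]
\end{proof}

\subsection{Deviations of Bounded Size}

The recursion \eqref{half} needs a starting point. A crude comparison with independent summands supplies one.

\begin{lemma}\label{seed}
There is a $b_0>0$ such that, for all fixed $D$ and $x>0$,
\[
\max_{\ell\le D\log L}T_\ell(x)\le\exp\big\{-R\big(\min\{x^2,b_0\}-o(1)\big)\big\}.
\]
\end{lemma}

\begin{proof}
Choose $b_0\in(0,1/8]$ so small that $N:=e^{2b_0R}\le m^{1/2}$. Let $A$ have depth $\ell$. For large $n$, the variables $2^{\ell/2}Y_i$, $i\in A$, have variances at most $1/N$, and these add up to at most $\kappa/2$. The variables can therefore be sorted into at most $N$ groups, in each of which the variances add up to at most $2/N$. Let $Z_1,Z_2,\dots$ be the group sums. By Theorems \ref{Var} and \ref{Ros},
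\[
\sigma^2:=\sum EZ_l^2\le\tfrac12+o(1),\qquad
\sum E|Z_l|^3\le C\big(L^{3D/2}m^{-1/2}+N^{-1/2}\big)\le CN^{-1/2}.
\]

Put $z:=x\sqrt R$. Take a smooth $h$ with $\one_{[z,z+N]}\le h\le\one_{[z-1,z+N+1]}$ whose first three derivatives are bounded by an absolute constant. Then $\|\hat h\|_1\le CN$. Let the $Z_l^*$ be independent, with the same individual laws as the $Z_l$. Split off one factor at a time and apply (A1) to real and imaginary parts. This shows that the characteristic functions of $\sum Z_l$ and $\sum Z_l^*$ differ by at most $4Ne^{-R}$. By Fourier inversion,
\[
\Big|Eh\Big(\sum Z_l\Big)-Eh\Big(\sum Z_l^*\Big)\Big|\le CN^2e^{-R}\le Ce^{-R/2}.
\]
Lindeberg's replacement argument exchanges $\sum Z_l^*$ for an $N(0,\sigma^2)$ variable at a further cost of $C\sum E|Z_l|^3$. Also $P(\sum Z_l>z+N)\le CN^{-2}$. Altogether,
\[
P(U_{A,\ell}>x)\le e^{-(1-o(1))(z-1)^2}+Ce^{-b_0R},
\]
uniformly in $A$ and $\ell$.
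\end{proof}

\begin{lemma}\label{bounded}
Fix $D$ and $x_0$. Uniformly in $\ell\le D\log L$ and $x\le x_0$,
\[
T_\ell(x)\le\exp\{-R(\Lambda(x)-o(1))\}.
\]
\end{lemma}

\begin{proof}
Let $\mathrm P(b)$ be the assertion of the lemma, for all $D$ and $x_0$, with $\Lambda_b:=\min\{\Lambda,b\}$ in place of $\Lambda$. Lemma \ref{seed} and \eqref{Lam1} give $\mathrm P(b_0)$. The uniformity in $x$ is automatic, since $T_\ell$ is monotone, $\Lambda$ is continuous, and there is nothing to prove for $x\le0$.

Assume $\mathrm P(b)$, and insert it in the right side of \eqref{half}. By \eqref{Lam2},
\[
2\Lambda_b(x/\sqrt2)\ge\Lambda_{2b}(x),\qquad1+\Lambda_b(x-y)+y^2\ge\Lambda_{b+1}(x).
\]
Since $\delta\to0$, the first term of \eqref{half} is at most $\exp\{-R(\Lambda_{2b}(x)-o(1))\}$. Since $\kappa\to1$, the part of the second term with $y\le b+1$ is at most $\exp\{-R(\Lambda_{b+1}(x)-o(1))\}$. The remaining part and $\omega$ are both $O(e^{-(b+1)R})$.

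Thus $\mathrm P(b)$ implies $\mathrm P(\min\{2b,b+1\})$. After finitely many steps, $b$ exceeds $\Lambda(x_0)$.
\end{proof}

\subsection{An Extension to Large Deviations}\label{S:large}

When $R=o(L)$, the relevant values of $x$ tend to infinity and Lemma \ref{bounded} is not enough.

\begin{lemma}\label{large}
Fix $\theta\in(1,2)$. For large $n$, $T_0(x)\le e^{-\theta R(x-1)}$ for all $x\le L/R$.
\end{lemma}

\begin{proof}
Define the finite numbers
\[
Q_\ell:=\sup\big\{T_\ell(x)e^{\theta R(x-1)}:x\le2^{-\ell/2}L/R\big\}.
\]
For $\ell=\lfloor4\log L\rfloor$, the supremum involves only $x\le1$, so $Q_\ell\le1$. Proceed downward, and suppose that $Q_{\ell+1}\le1$. All the estimates below are uniform in $\ell$.

If $x\le3$, then $T_\ell(x)e^{\theta R(x-1)}\le1$. This is trivial for $x\le1$. For $1\le x\le3$ it follows from Lemma \ref{bounded}, because $\Lambda(x)\ge2x-1\ge\theta(x-1)+1$.

If $3<x\le2^{-\ell/2}L/R$, multiply \eqref{half} by $e^{\theta R(x-1)}$. Since $Q_{\ell+1}\le1$ and $3(\sqrt2-1)>1$, the first term becomes at most
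\[
2\exp\big\{-\theta R\big[(\sqrt2-1)x-1-\sqrt2\,\delta\big]\big\}\le\tfrac14 .
\]
Since $\theta<2$, the second becomes at most
\[
2Q_\ell e^{-R+\theta R\delta}\int_0^\infty\frac{2Ry}{\kappa}e^{\theta Ry-Ry^2/\kappa}\,dy
\le CQ_\ell\sqrt R\,e^{-R+2\theta\sqrt R+\kappa\theta^2R/4}\le\tfrac12Q_\ell .
\]
The third becomes at most $\omega e^{2L}\le\frac14$.

Hence $Q_\ell\le\max\{1,(1+Q_\ell)/2\}$, which means that $Q_\ell\le1$. The lemma is the case $\ell=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
It may be assumed that $\epsilon<1/2$. Put $a:=R/L$ and $x_n:=(1+\epsilon)\sqrt{K(a)/a}$. The probability in question is at most $T_0(x_n)$. It suffices to treat subsequences along which $a$ converges to some $a_0\in[0,c_0]$.

If $a_0>0$, then $x_n$ converges, and $\lim\Lambda(x_n)>1/a_0$ by \eqref{Lam1}. Lemma \ref{bounded} gives $T_0(x_n)\le e^{-(1+c)L}$ for large $n$. If $a_0=0$, then $x_n\sim(1+\epsilon)L/(2R)$. Lemma \ref{large}, with $\theta(1+\epsilon)>2$, gives the same conclusion.
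\end{proof}

\section{The Upper Bound}

This section proves Theorem \ref{upper}. Fix $\epsilon\in(0,1)$. After a truncation, two reductions bring the problem to the form of Theorem \ref{tail}.

\subsection{Truncation}

Put $b:=V^{1/s}$ and
\[
\tilde X_j:=X_j\one_{\{|X_j|\le b\}}-E\big[X_j\one_{\{|X_j|\le b\}}\big].
\]
Let $\tilde S_n^\lam$ be the Fourier sum of the $\tilde X_j$. Since $VP(|X_0|>b)\to0$, with probability tending to one
\[
\sup_\lambda|S_n^\lam-\tilde S_n^\lam|\le V\,E\big[|X_0|\one_{\{|X_0|>b\}}\big]\le CVb^{1-s}=Cb=o(\sqrt V).
\]
So it is enough to work with $\tilde S_n^\lam$.

Truncation does not increase the mixing coefficients, and Theorem \ref{Ros} has two consequences. First,
\begin{equation}\label{L2}
\sup_\lambda E|S_n^\lam-\tilde S_n^\lam|^2=o(V).
\end{equation}
Second, if $|c_j|\le1$, $\beta\ge2$ and $N\ge\max\{\Card\fS,b^2\}$, then
\begin{equation}\label{mom}
E\Big|\sum_{j\in\fS}c_j\tilde X_j\Big|^\beta\le C_\beta\big(Nb^{\beta-2}+N^{\beta/2}\big)\le2C_\beta N^{\beta/2}.
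\end{equation}

\subsection{Reduction I: One Frequency at a Time}\label{S:red1}

Let $\Gamma_n$ be the grid on the torus with spacing $2\pi/(v_\nu\lceil L\rceil)$ in coordinate $\nu$. It has $V\lceil L\rceil^d$ points. By Bernstein's inequality for trigonometric polynomials, moving $\lambda$ to the nearest grid point changes $\tilde S_n^\lam$ by at most $(\pi d/L)\sup_\mu|\tilde S_n^{(\mu)}|$. As $f$ is continuous and positive,
\[
\sup_\lambda\frac{|\tilde S_n^\lam|}{\sqrt{f(\lambda)}}\le(1+o(1))\max_{\lambda\in\Gamma_n}\frac{|\tilde S_n^\lam|}{\sqrt{f(\lambda)}},
\]
where the $o(1)$ is not random.

Call $\lambda\in\Gamma_n$ \textbf{exceptional} if $\dist(2\lambda_\nu,2\pi\Z)\le L/v_\nu$ for every $\nu$, and \textbf{regular} otherwise. There are $O(L^{2d})$ exceptional points. At each of them, \eqref{mom} with $\beta=4d+2$ gives
\[
P\big(|\tilde S_n^\lam|^2>Vf(\lambda)H_n\big)=O(L^{-2d-1}).
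\]
The exceptional points may therefore be ignored.

\begin{lemma}\label{isotropy}
Put $\Sigma_n(\lambda,\phi):=\Re\big(e^{\ii\phi}\tilde S_n^\lam\big)/\sqrt{Vf(\lambda)}$. Then $E\Sigma_n(\lambda,\phi)^2\to1/2$, uniformly over regular $\lambda$ and real $\phi$.
\end{lemma}

\begin{proof}
Write $S=S_n^\lam$. In view of \eqref{L2}, Theorem \ref{Fejer} and the identity $2(\Re z)^2=|z|^2+\Re z^2$, it suffices to show that $ES^2=o(V)$ uniformly.

Choose $\nu$ with $\Delta:=\dist(2\lambda_\nu,2\pi\Z)>L/v_\nu$, and let $h:=\lfloor\pi/\Delta\rfloor$. Then $\pi/2\le h\Delta\le\pi$, so $|1-e^{-2\ii h\lambda_\nu}|\ge\sqrt2$. Let $S'$ be the Fourier sum over the box shifted by $h$ in coordinate $\nu$. By stationarity, $ES'^2=e^{-2\ii h\lambda_\nu}ES^2$. The two boxes differ in at most $2\pi V/L$ points. By Theorem \ref{Ros},
\[
\sqrt2\,|ES^2|\le\|S-S'\|_2\|S+S'\|_2\le CV/\sqrt L. \qedhere
\]
\end{proof}

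For any complex $z$, the maximum of $\Re(e^{\ii\phi}z)$ over $\lceil L\rceil$ equally spaced angles is at least $|z|\cos(\pi/L)$. Since $\epsilon$ is arbitrary, a union bound now reduces Theorem \ref{upper} to the following claim. For every sequence of regular frequencies $\lambda_n$ and angles $\phi_n$,
\begin{equation}\label{goal}
P\big(\Sigma_n(\lambda_n,\phi_n)>(1+\epsilon)^4\sqrt{H_n}\big)=o\big(L^{-d-1}e^{-L}\big).
\end{equation}

\subsection{Reduction II: Blocking}

By \eqref{Kcont}, there is an $\eta$ with $0<\eta<\min\{1-2/s,\,1/(4d)\}$ such that
\begin{equation}\label{etachoice}
K\big((1-3d\eta)a\big)\le(1+\epsilon)^2K(a)\quad\text{for all }a>0 .
\end{equation}
Let $v\ge V^{1/d}$ be the longest side of the box, and put
\[
m:=\lfloor V^\eta\rfloor,\qquad g:=\lceil v/m^2\rceil,\qquad R':=(1-3d\eta)R .
\]
Cut that side into $m$ intervals whose lengths differ by at most one, and remove the last $g$ points of each. This divides $\BB(n)$ into $m$ slabs and a remainder. Each of these $m+1$ sets has at most $2V/m$ points, and $2V/m\ge b^2$. Accordingly, write
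\[
\Sigma_n(\lambda_n,\phi_n)=(1+\epsilon)(Y_1+\dots+Y_m)+Y_0,
\]
where $(1+\epsilon)Y_i$ is the contribution of slab $i$ and $Y_0$ is that of the remainder.

\begin{proof}[Conclusion of the proof of Theorem \ref{upper}]
By \eqref{mom}, $E|Y_i|^\beta=O(m^{-\beta/2})$ uniformly in $0\le i\le m$. This gives (A2). It also shows that $EY_0^2\to0$ and that $P(Y_0>1)$ is negligible.

Distinct slabs are separated by at least $g$ in the same coordinate, and
\[
r(\log g)\ge r\big((1-2d\eta)L/d\big)\ge(1-2d\eta)R .
\]
So for large $n$, \eqref{rate} gives (A1) with $R'$ in place of $R$. By Lemma \ref{isotropy} and Theorem \ref{Var}, $\sum_{i\ge1}EY_i^2\to\frac12(1+\epsilon)^{-2}$. This gives (A3).

Theorem \ref{tail} now applies. Together with \eqref{etachoice}, it shows that outside an event of probability $o(L^{-d-1}e^{-L})$,
\[
\Sigma_n(\lambda_n,\phi_n)\le(1+\epsilon)^2\sqrt{LK(R'/L)}+1\le(1+\epsilon)^3\sqrt{H_n}+1 .
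\]
This proves \eqref{goal}.
\end{proof}

\section{A Field That Attains the Bound}

This section proves Theorem \ref{lower}. The field will be Gaussian white noise plus randomly placed wave packets of many sizes. Each packet occurs with a geometric multiplicity. The point of that choice is that the mixing coefficients feel the amplitude of a single copy, while the periodogram feels the whole stack.

\subsection{The Construction}

For a large integer $n$, called a \textbf{scale}, let $V=n^d$, $L=\log V$ and $R=r(\log n)$. Let $k$ attain the maximum in $K(R/L)$, and put $t:=\sqrt{H_n}/k$. Since $2(k-1)R\le L\le2kR$ and $R=O(L)$,
\begin{equation}\label{t}
kt^2=L-(k-1)R\ge L/2,\qquad cR\le t^2\le2R .
\end{equation}
Put $\varepsilon:=(R^{-1}\log L)^{1/2}$ if $r(x)/\log x\to\infty$, and $\varepsilon:=R^{-1/2}$ otherwise. In both cases $R^{-1/2}\le\varepsilon\to0$. Define
\[
u:=(1-\varepsilon)t,\qquad p:=e^{-R-(1-\varepsilon)t^2},\qquad q:=(2n)^{-d},\qquad\gamma_n:=u^2pe^{u^2}.
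\]
By \eqref{t}, $\gamma_ne^R=u^2e^{-\varepsilon(1-\varepsilon)t^2}\le e^{-c\varepsilon R}$ for large $n$. Hence there is an infinite set $\cN$ of scales with
\begin{equation}\label{summable}
\sum_{n\in\cN}\gamma_ne^{r(\log n)}<\infty .
\end{equation}
If $r(x)/\log x\to\infty$, then $e^{-c\varepsilon R}\le L^{-4}$ eventually. In that case take $\cN=\{\lceil e^{\sqrt l}\,\rceil:l\ge l_0\}$, so that the ratios of consecutive scales tend to $1$. In either case, discard enough small scales that $p\le1/4$, $1\le u^2\le V$ and $\log n\ge4$ on $\cN$.

For $n\in\cN$, let $g:=\lceil\log n\rceil$ and
\[
\fF_n:=\big\{2\pi gl/n:\ l\in\Z^d,\ 1\le l_\nu\le n/g^2\text{ for all }\nu\big\}.
\]
This is a set of at least $cV/L^{2d}$ Fourier frequencies, all in $(0,2\pi/g]^d$. An \textbf{index} is a triple $i=(n,\lambda,y)$ with $n\in\cN$, $\lambda\in\fF_n$ and $y\in\Z^d$. Its \textbf{cube} is $y+\BB(n)$, and its \textbf{packet} is
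\[
a_i(j):=\frac{2u}{\sqrt V}\cos\big(\lambda\cdot(j-y)\big)\,\one_{\{j\in y+\BB(n)\}},\qquad j\in\Z^d .
\]
Note that $\sum_ja_i(j)=0$ and $\sum_ja_i(j)^2=2u^2$. Two distinct indices are \textbf{neighbors} if they have the same $n$ and $\lambda$ and their cubes meet. An index has fewer than $1/q$ neighbors.

Let the $N_i$ be independent nonnegative integer variables with
\[
P(N_i\ge l)=qp^l,\qquad l=1,2,\dots,
\]
where $p$ and $q$ belong to the scale of $i$. Call $i$ \textbf{free} if $N_z=0$ for every neighbor $z$ of $i$. Call it \textbf{live} if it is free and $N_i\ge1$. Let $G$ be real standard Gaussian white noise, independent of $N=(N_i)$. The field is
\[
X:=G+A,\qquad A:=\sum_{n\in\cN}\sum_{\lambda\in\fF_n}A^{n,\lambda},\qquad
A^{n,\lambda}:=\sum_{y:\ i=(n,\lambda,y)\text{ live}}N_ia_i .
\]

\begin{lemma}\label{basic}
The field $X$ is well defined, centered and strictly stationary, with all moments finite. It has a continuous spectral density, with $f(0)=1$ and $1\le f\le1+C\sum_{\cN}\gamma_n$.
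\end{lemma}

\begin{proof}
The fields $A^{n,\lambda}$ are independent and strictly stationary. They are centered because each packet sums to zero. For given $(n,\lambda)$, at most one live cube covers any site. So for $\beta\ge2$,
\[
E|A^{n,\lambda}_0|^\beta\le(2u/\sqrt V)^\beta\,V\,EN_i^\beta\le C_\beta u^2p/V .
\]
The sum of these bounds over all $(n,\lambda)$ is at most $C_\beta\sum\gamma_n$. By Rosenthal's inequality for independent summands, the series for $A_j$ converges in every $L^\beta$, and hence almost surely.

Fix $(n,\lambda)$. The field $y\mapsto N_{(n,\lambda,y)}\one_{\{(n,\lambda,y)\text{ live}\}}$ has at most $(4n)^d$ nonzero covariances. Its spectral density is thus at most $EN_i^2+(4n)^d(EN_i)^2\le Cp/V$. The spectral density of $A^{n,\lambda}$ at $\theta$ is this density multiplied by
\[
\frac{u^2}{V}\big|D(\theta-\lambda)+D(\theta+\lambda)\big|^2,\qquad D(\theta):=\sum_{j\in\BB(n)}e^{-\ii j\cdot\theta}.
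\]
This factor vanishes at $\theta=0$. By Parseval's identity, its sum over $\lambda\in\fF_n$ is at most $4u^2V$. Scale $n$ therefore adds to $f$ a continuous function that lies between $0$ and $Cu^2p\le C\gamma_n$ and vanishes at the origin.
\end{proof}

Discarding finitely many further scales ensures that $f\le1+\eta$.

\subsection{Two Orthogonality Lemmas}

Call a family of indices of scale $n$ a \textbf{packing} if no two of them are neighbors. The live indices of scale $n$ form a packing. The set of all indices of scale $n$ is the union of $V$ packings, obtained by fixing $y$ modulo $n$.

\begin{lemma}\label{gram}
The Gram matrix in $\ell^2(\Z^d)$ of the packets of a packing has norm at most $Cu^2$.
\end{lemma}

\begin{proof}
It suffices to bound the absolute row sums. For $\lambda,\mu\in\fF_n$, each coordinate of $\lambda\pm\mu$ has the form $\theta=2\pi gl/n$ with $l\in\Z$ and $|\theta|\le\pi$. A sum of $e^{\ii j\theta}$ over at most $n$ consecutive integers has modulus at most $n\,w(l)$, where $w(0):=1$ and $w(l):=1/(2g|l|)$ otherwise. Hence packets with frequencies $\lambda$ and $\mu$ have an inner product of modulus at most
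\[
2u^2\Big(\prod_\nu w(l_\nu^-)+\prod_\nu w(l_\nu^+)\Big),\qquad\text{where }\lambda\pm\mu=2\pi gl^\pm/n .
\]
For each $\mu$, at most $2^d$ cubes of the packing meet a given cube of side $n$, because they are disjoint and each contains one of its corners. Since $\sum_{|l|\le n}w(l)\le3$, every row sum is at most $4\cdot6^du^2$.
\end{proof}

\begin{lemma}\label{shift}
Let $G$ be a standard Gaussian vector in a Euclidean space. Let $\{b_i\}$ be finitely many vectors whose Gram matrix has norm at most $B$. If $E\varphi(G)^2<\infty$, then
\[
\sum_ie^{-|b_i|^2}\big(E\varphi(G+b_i)-E\varphi(G)\big)^2\le B\,E\varphi(G)^2 .
\]
\end{lemma}

\begin{proof}
The $i$th term equals $(E[\varphi(G)h_i])^2$, where $h_i:=e^{-|b_i|^2/2}\big(e^{b_i\cdot G-|b_i|^2/2}-1\big)$. A Gaussian integration gives
\[
Eh_ih_z=(b_i\cdot b_z)\,Q_{iz},\qquad Q_{iz}:=e^{-(|b_i|^2+|b_z|^2)/2}\int_0^1e^{x\,b_i\cdot b_z}\,dx .
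\]
The matrix $Q$ is positive semidefinite, as the power series of the exponential shows, and $Q_{ii}\le1$. By Theorem \ref{Schur}, the Gram matrix of the $h_i$ in $L^2$ has norm at most $B$. The stated inequality follows.
\end{proof}

\subsection{The Mixing Rate}

\begin{lemma}\label{mixing}
The field $X$ satisfies $\rho^*(m)=O(e^{-r(\log m)})$.
\end{lemma}

\begin{proof}
Let $\fS$ and $\fT$ be finite sets at distance at least $m\ge1$. Let $\varphi(X_\fS)$ and $\psi(X_\fT)$ have mean zero and variance one, where a subscript denotes restriction to a set. Put
\[
\Phi(x):=E\varphi(x_\fS+G_\fS),\qquad F:=\Phi(A)=E[\varphi(X_\fS)\mid N].
\]
Define $F'$ in the same way from $\psi$ and $\fT$; primes will always refer to this second function. Given $N$, the vectors $X_\fS$ and $X_\fT$ are independent. So the correlation to be bounded equals $EFF'$.

For a finite set $J$ of indices, let $N^J$ be the configuration $N$ with the coordinates in $J$ set to zero. Let $F^i:=F(N^{\{i\}})$. Every value of $N_i$ has positive probability, so the modified quantities below are all defined almost surely.

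Enumerate the indices, and let $\Delta_i$ be the martingale differences of $F$ as the $N_i$ are revealed in that order. Then
\begin{equation}\label{mart}
EFF'=\sum_iE\Delta_i\Delta_i',\qquad\sum_i\|\Delta_i\|_2^2\le1,\qquad\|\Delta_i\|_2\le\|F-F^i\|_2 .
\end{equation}
For the last inequality, note that $F\mapsto\Delta_i$ is an orthogonal projection that annihilates $F^i$. Thus $\|\Delta_i\|_2\le\xi_i+\zeta_i$, where
\[
\xi_i^2:=E\big[(F-F^i)^2\one_{\{i\text{ free}\}}\big],\qquad\zeta_i^2:=E\big[(F-F^i)^2\one_{\{i\text{ not free}\}}\big].
\]
In the first three steps a scale $n$ is fixed, and sums run over the indices of that scale.

\medskip\noindent\emph{Step 1: free indices.}
Condition on all the coordinates except $N_i$, and suppose that $i$ is free. Raising $N_i$ by one then simply adds $a_i$ to $A$. Let $D_l$ be the change in $F$ when $N_i$ goes from $l$ to $l+1$. By the Cauchy--Schwarz inequality, $(\sum_{l<h}D_l)^2\le\sum_{l<h}2^{h-l}D_l^2$. So the conditional mean of $(F-F^i)^2$ is at most
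\[
\sum_{h\ge1}qp^h\sum_{l<h}2^{h-l}D_l^2\le4p\sum_{l\ge0}qp^lD_l^2 .
\]
Here $qp^l\le2P(N_i=l)$ for $l\ge1$, and $q\le2qP(N_i=0)$. Therefore
\[
\xi_i^2\le8p\,E\Big[\big(q+\one_{\{i\text{ live}\}}\big)\big(\Phi(A+a_i)-\Phi(A)\big)^2\Big].
\]

Let $b_i$ be the restriction of $a_i$ to $\fS$. Only finitely many $b_i$ are nonzero, and restriction does not increase the norm of a Gram matrix. Conditionally on $N$, apply Lemmas \ref{gram} and \ref{shift} to the function $\varphi(A_\fS+\cdot)$. Do this once for the live indices, and once for each of the $V$ packings that make up the scale. Since $qV\le1$, taking expectations gives
\begin{equation}\label{xi}
\sum_ie^{-|b_i|^2}\xi_i^2\le Cu^2p\,E\varphi(X_\fS)^2=Cu^2p .
\end{equation}

\medskip\noindent\emph{Step 2: indices that are not free.}
Suppose that $N_i\ge1$ and that $i$ is not free. Let $z_1,\dots,z_h$ be the neighbors of $i$ that are live in $N^{\{i\}}$. Their cubes are disjoint and meet the cube of $i$, so $h\le2^d$. The field $A(N)$ is obtained from $A(N^{\{i\}})$ by deleting the terms of these $h$ indices. Also, setting a live coordinate to zero deletes its own term and changes no other term. Put $\Psi_z:=(F-F^z)^2\one_{\{z\text{ live}\}}$, so that $E\Psi_z=\xi_z^2$. Telescoping gives
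\[
(F-F^i)^2\le2^d\sum_{l=1}^h\Psi_{z_l}\big(N^{\{i,z_1,\dots,z_{l-1}\}}\big).
\]

For any fixed finite set $J$ of indices of scale $n$, independence gives
\[
E\big[\one_{\{N_w\ge1\ \forall w\in J\}}\Psi_z(N^J)\big]
=(qp)^{|J|}E[\Psi_z\mid N_w=0\ \forall w\in J]\le(2qp)^{|J|}\xi_z^2 .
\]
Sum this over the neighbors $z$ of $i$, and over all sets $J$ that consist of $i$ and some of its neighbors. The result is
\[
\zeta_i^2\le2^d\cdot2qp\,(1+2qp)^{1/q}\sum_{z\text{ neighbor of }i}\xi_z^2 .
\]
Now sum over $i$, and use \eqref{xi} together with $|b_z|^2\le2u^2$:
\begin{equation}\label{zeta}
\sum_i\zeta_i^2\le Cp\sum_z\xi_z^2\le Cu^2p^2e^{2u^2}\le C\gamma_n^2 .
\end{equation}

\medskip\noindent\emph{Step 3: one scale.}
Because $\fS$ and $\fT$ are disjoint, they must share the energy of each packet: $|b_i|^2+|b_i'|^2\le2u^2$. So \eqref{xi}, its analogue for $F'$, and the Cauchy--Schwarz inequality give
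\[
\sum_i\xi_i\xi_i'\le e^{u^2}\sum_i\big(e^{-|b_i|^2/2}\xi_i\big)\big(e^{-|b_i'|^2/2}\xi_i'\big)\le C\gamma_n .
\]
If nonnegative numbers satisfy $x\le\xi+\zeta$ and $x'\le\xi'+\zeta'$, then $xx'\le\xi\xi'+\zeta x'+x\zeta'$. (Write $x=\min\{x,\xi\}+(x-\xi)_+$.) Apply this with $x=\|\Delta_i\|_2$ and $x'=\|\Delta_i'\|_2$. By \eqref{mart} and \eqref{zeta},
\[
\sum_i|E\Delta_i\Delta_i'|\le\sum_i\xi_i\xi_i'+\Big(\sum_i\zeta_i^2\Big)^{1/2}+\Big(\sum_i\zeta_i'^2\Big)^{1/2}\le C\gamma_n .
\]

\medskip\noindent\emph{Step 4: all scales.}
The coordinate $N_{(n,\lambda,y)}$ affects $A$ only at sites within sup-norm distance $2n$ of $y$. So $\Delta_i\Delta_i'=0$ unless $4n\sqrt d\ge m$. By \eqref{summable}, for large $m$,
\[
\rho^*(m)\le C\sum_{n\in\cN,\ n\ge m/(4\sqrt d)}\gamma_n\le C\exp\big\{-r\big(\log m-\log(4\sqrt d)\big)\big\}.
\]
Finally, for fixed $h>0$ and large $x$, $r(x)-r(x-h)\le h\,r(x)/x\le h\,r(1)$. The lemma follows.
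\end{proof}

\subsection{The Peak}

\begin{lemma}\label{peak}
Let $n\to\infty$ in $\cN$, and let $n'\ge n$ with $n'/n\to1$. With probability tending to one,
\[
\max_{\lambda\in\fF_n}\frac{I_{n'}^\lam}{f(\lambda)}\ge(1-o(1))H_n .
\]
\end{lemma}

\begin{proof}
All parameters below are those of scale $n$. The variables
\[
Z_\lambda:=V^{-1/2}\sum_{j\in\BB(n)}e^{-\ii j\cdot\lambda}G_j,\qquad\lambda\in\fF_n,
\]
are independent, and each has independent $N(0,\frac12)$ real and imaginary parts. For $y\in\Z^d\cap[0,\varepsilon n]^d$, let $\mathcal E_{\lambda,y}$ be the event that
\begin{enumerate}
\item[(a)] $N_{(n,\lambda,y)}=k-1$;
\item[(b)] $N_{(n,\lambda,z)}=0$ for all $z\ne y$ with $\|z\|_\infty\le2n$;
\item[(c)] $\Re(e^{\ii y\cdot\lambda}Z_\lambda)\ge u$.
\end{enumerate}
Let $\mathcal E_\lambda:=\bigcup_y\mathcal E_{\lambda,y}$.

The probability of (b) is bounded away from zero. For large $n$, the probability of (c) is at least $cu^{-1}e^{-u^2}\ge e^{-(1-\varepsilon)t^2}$. If $k\ge2$, then (a) has probability at least $qp^{k-1}/2$, and the events $\mathcal E_{\lambda,y}$ are disjoint. If $k=1$, then (a) has probability at least $1/2$, and one value of $y$ is enough. In both cases, by \eqref{t},
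\[
P(\mathcal E_\lambda)\ge c\varepsilon^dp^{k-1}e^{-(1-\varepsilon)t^2}=c\varepsilon^de^{-L+\varepsilon kt^2}\ge c\varepsilon^dV^{-1}e^{\varepsilon L/2}.
\]
Since $\varepsilon\ge cL^{-1/2}$ and $\Card\fF_n\ge cV/L^{2d}$, the expected number $\mu_n$ of events $\mathcal E_\lambda$ that occur tends to infinity. These events are independent. So with probability tending to one, at least $\mu_n/2$ of them occur.

Write
\[
\frac{S_{n'}^\lam}{\sqrt V}=Z_\lambda+\frac1{\sqrt V}\sum_{j\in\BB(n')}e^{-\ii j\cdot\lambda}A^{n,\lambda}_j+W_\lambda .
\]
The remainder $W_\lambda$ involves only $A-A^{n,\lambda}$ and the noise outside $\BB(n)$. It is therefore independent of $\mathcal E_\lambda$. The bound on the spectral densities in Lemma \ref{basic} gives $E|W_\lambda|^2\le C$. Thus the expected number of $\lambda$ for which $\mathcal E_\lambda$ occurs and $|W_\lambda|>H_n^{1/4}$ is $o(\mu_n)$. By Markov's inequality, with probability tending to one there are $\lambda$ and $y$ such that $\mathcal E_{\lambda,y}$ occurs and $|W_\lambda|\le H_n^{1/4}$.

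For such a pair, $A^{n,\lambda}=(k-1)a_{(n,\lambda,y)}$ on $\BB(n')$. The Fourier sum of that packet over its whole cube, at frequency $\lambda$, equals $u\sqrt Ve^{-\ii y\cdot\lambda}$. At most $d\varepsilon V$ points of the cube lie outside $\BB(n')$. Consequently
\[
\Re\Big(e^{\ii y\cdot\lambda}\frac{S_{n'}^\lam}{\sqrt V}\Big)\ge u+(k-1)u(1-2d\varepsilon)-H_n^{1/4}=(1-o(1))\sqrt{H_n},
\]
because $kt=\sqrt{H_n}$. It remains to observe that $(n')^d\sim V$, and that $f\to f(0)=1$ uniformly on $\fF_n$.
\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{lower}]
Lemmas \ref{basic} and \ref{mixing} give the stated properties of the field. Since $\rho'\le\rho^*$, Theorem \ref{upper} supplies the upper bound for $M_n$. Lemma \ref{peak} with $n'=n$ gives the lower bound in (i), at a Fourier frequency.

For (ii), given $n'$, let $n$ be the largest element of $\cN$ not exceeding $n'$. Then $n'/n\to1$, so the values of $L$ and of $R$ at $n'$ and at $n$ have ratios tending to $1$. By \eqref{Kcont}, $H_{n'}/H_n\to1$, and Lemma \ref{peak} finishes the proof.
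\end{proof}

\section{The Connection to the Classical Law}

In this section, a field is \textbf{admissible} if it is CCSS and $\rho'$-mixing, has a moment of order greater than two, and has an everywhere positive spectral density. The upper bounds hold for all boxes satisfying \eqref{min}, and the examples refer to cubes.

\begin{corollary}\label{poly}
Let $\alpha>0$. Every admissible field with $\rho'(n)=O(n^{-\alpha})$ satisfies
\[
\frac{M_n}{\log V}\le K(\alpha/d)+o_P(1).
\]
For some such field, $M_n/\log V\to K(\alpha/d)$ in probability. In particular, the bound $M_n\le(1+o_P(1))\log V$ holds for all of these fields if and only if $\alpha\ge d/2$.
\end{corollary}

\begin{proof}
Take $r(x)=\alpha x$ in Theorems \ref{upper} and \ref{lower}.
\end{proof}

\begin{corollary}
Let $\alpha>0$. Every admissible field with $\rho'(n)=O((\log n)^{-\alpha})$ satisfies
\[
M_n\le(1+o_P(1))\frac{(\log V)^2}{4\alpha\log\log V}.
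\]
For some such field, equality holds along a subsequence.
\end{corollary}

\begin{proof}
Take $r(x)=\alpha\log(1+x)$, and recall that $4aK(a)\to1$ as $a\to0$.
\end{proof}

\begin{corollary}
Every admissible field satisfies $M_n=o_P((\log V)^2)$. For any positive sequence $\delta_n\to0$, there is an admissible $\rho^*$-mixing field for which $M_n/(\delta_n(\log V)^2)\to\infty$ in probability along a subsequence.
\end{corollary}

\begin{proof}
The properties of $K$ give $cL^2/R\le H_n\le C(L+L^2/R)$. Every admissible field satisfies \eqref{rate} for some rate, so Theorem \ref{upper} gives the first assertion. For the second, use \eqref{envelope} to find a rate with $r(\log n)\le1+\delta_n^{-1/2}$, and apply Theorem \ref{lower}.
\end{proof}

\noindent\textbf{Remark:} Suppose that $\alpha<d/2$. By Theorem \ref{lower}(i), the Gumbel limit at the Fourier frequencies can then fail, even with all moments finite and $f$ known. A test that declares a periodicity when the largest normalized ordinate exceeds $\log V+O(1)$ can have a false-alarm probability that tends to one along a subsequence. For $\alpha\ge d/2$, Corollary \ref{poly} restores the classical upper bound to first order. No Gumbel limit, and no lower bound valid for every field in that range, is claimed here.

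\end{document}
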